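# Simulating Tree Automata with Transformers: Intermediate Depths and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can follow a finite automaton through $T$ steps with far fewer than $T$ layers. On sequences, a simple test governs these shortcuts: solvable automata need only constant depth, and all other automata are $\mathsf{NC}^1$-complete. Transformers also simulate tree automata, so what is the corresponding test for trees? We show that, barring collapses of circuit classes, there is none, for two reasons. First, for every rational $\gamma\in(0,1)$ we construct a finite tree automaton that polynomial-size transformers simulate in depth $O((\log T)^\gamma/\log\log T)$. This is optimal up to a constant factor unless all of $\mathsf{NC}^1$ can be computed in depth $o(\log T/\log\log T)$. Second, whether a given tree automaton has a constant-depth shortcut is undecidable unless $\mathsf{TC}^0=\mathsf{NC}^1$. Both results also apply to the circuit complexity of regular tree languages and visibly pushdown languages.

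## 1 INTRODUCTION

The depth of a transformer limits how many rounds of computation it can perform. Automata offer a precise way to ask how many rounds a reasoning task needs.

For deterministic finite automata (DFAs), Liu et al. (2023) gave an answer based on the theorems of Krohn–Rhodes and Barrington. Every DFA can be simulated at length $T$ in depth $O(\log T)$. If all groups in its transition monoid are solvable, constant depth suffices. Otherwise the task is $\mathsf{NC}^1$-complete, and so is as hard as simulating any other DFA. There are therefore at most two levels of difficulty, and an algorithm can read the level off the transition table.

Rizvi et al. (2024) carried the notion of simulation over to weighted automata and to tree automata, which model syntax and the evaluation of expressions. They showed that $O(\log T)$ layers suffice on balanced trees, and they asked for lower bounds. This leaves open the other half of the picture known for sequences: *which tree automata have shorter shortcuts, and how short can these be?*

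We show that trees behave very differently from sequences. Our first result is that, under a natural hypothesis on $\mathsf{NC}^1$, there are infinitely many levels of difficulty, and they are dense. For each rational $\gamma\in(0,1)$, we build a tree automaton whose simulation at length $T$ is equivalent to multiplying $2^{\Theta((\log T)^\gamma)}$ permutations of five points. Our second result is that the level cannot be computed. We turn each instance of Post's correspondence problem into a tree automaton that is $\mathsf{NC}^1$-complete if the instance has a solution, and has a constant-depth shortcut if it does not.

All our automata are finite and deterministic, so they are weighted tree automata with weights $0$ and $1$. Their hard inputs have logarithmic height. As in the lower bound of Liu et al., we consider transformers of polynomial width and logarithmic precision.

The reductions are unconditional. Turning them into lower bounds for transformers needs a hypothesis, and this is unavoidable: if $\mathsf{TC}^0=\mathsf{NC}^1$, every tree automaton has a constant-depth shortcut. For AND/OR circuits that know the shape of the tree, we obtain matching bounds with no hypothesis.

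## 2 PRELIMINARIES

### 2.1 Notation

Logarithms are in base $2$. We write $G=S_5$ for the symmetric group on five points. The set $\mathscr T_\Sigma$ consists of the binary trees with leaves labeled in a finite alphabet $\Sigma$. A tree is written as a string by the rules $\mathrm{str}(\sigma)=\sigma$ and $\mathrm{str}((t_1,t_2))=[\,\mathrm{str}(t_1)\,\mathrm{str}(t_2)\,]$. Its *length* is the length of this string. We use *height* for trees and *depth* for networks and circuits.

### 2.2 Tree Automata

**Definition 2.1.** A *tree automaton* consists of a finite set of states $Q$, maps $\iota:\Sigma\to Q$ and $\delta:Q^2\to Q$, and a set of accepting states. The state of a tree is given by $\mu(\sigma)=\iota(\sigma)$ and $\mu((t_1,t_2))=\delta(\mu(t_1),\mu(t_2))$. The *language* of the automaton is the set of strings $\mathrm{str}(t)$ for which $\mu(t)$ is accepting.

Such languages are visibly pushdown languages.

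### 2.3 Partial Algebras

We describe automata through *finite partial algebras*. Such an algebra has finitely many sorts, a finite carrier set for each sort, and finitely many partial operations between sorts. Constants are operations of arity zero, and terms are always well sorted. A term is *valid* if every operation in it is defined on the values of its arguments.

We encode $f(t_1,\dots,t_r)$ as the binary tree $(\cdots((f,t_1),t_2),\dots,t_r)$. This multiplies the height by at most a constant. The states of the *automaton of the algebra* are the elements of the carriers, the incomplete applications $(f;q_1,\dots,q_j)$ with $j<r$, and a sink $\bot$. A transition supplies the next argument, and returns the value of $f$ once all arguments are present. Ill-formed and undefined applications lead to $\bot$.

### 2.4 Transformers and Circuits

We use encoders with softmax attention, ReLU feedforward blocks, residual connections and position-dependent embeddings. There is one network for each $T$, and inputs are padded to the first power of two that is at least $T$. All widths and the number of heads are polynomial in $T$, and numbers have $O(\log T)$ bits.

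Circuit families are nonuniform and have polynomial size. The class $\mathsf{TC}^0$ uses threshold gates and constant depth. The class $\mathsf{NC}^1$ uses gates of fan-in two and depth $O(\log T)$. Transformer depth and threshold circuit depth agree up to a constant factor (Lemma 1), so we simply say *depth* for either.

We use the following published facts.

- **(F1)** Every output bit of an $\mathsf{NC}^1$ function can be read off a product of polynomially many elements of $G$, each determined by one input bit (Barrington, 1989).
- **(F2)** The language of every tree automaton is in $\mathsf{NC}^1$ (Dymond, 1988).
- **(F3)** Sums and products of polynomially many integers with polynomially many bits can be computed in $\mathsf{TC}^0$ (see Hesse et al., 2002).
- **(F4)** AND/OR/NOT circuits of unbounded fan-in and size $s$ for the parity of $n$ bits have depth $\Omega(\log n/\log\log s)$ (Håstad, 1986).

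A product of $\log T$ elements of $G$ can be looked up in a table of size polynomial in $T$. Hence a product of $N\le\mathrm{poly}(T)$ elements has AND/OR/NOT circuits of depth

$$O(1+\log N/\log\log T).\tag{1}$$

With (F1), this recovers the classical depth bound $O(\log T/\log\log T)$ for $\mathsf{NC}^1$ (Chandra et al., 1984). To our knowledge no better bound is known, even with threshold gates.

## 3 SHORTCUTS OF INTERMEDIATE DEPTH

### 3.1 Simulation Definition

We use the notion of Rizvi et al. (2024), with states written as one-hot vectors.

**Definition 3.1.** A network *simulates* a tree automaton at length $T$ if, for every tree of length at most $T$, it outputs the state of each subtree at the first position of that subtree. The automaton has a *constant-depth shortcut* if networks of bounded depth do this for all $T$.

Allowing an error below $1/2$ in each coordinate changes nothing, since the output can be rounded.

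### 3.2 Main Theorem

**Theorem 1.** *For every rational $\gamma\in(0,1)$ there is a tree automaton $\mathcal A_\gamma$ with the following properties.*

*(a) It can be simulated on all trees in depth $O((\log T)^\gamma/\log\log T)$.*

*(b) Suppose that its language can be recognized in depth $d(T)\ge1$ on trees of length at most $T$ and height at most $\log T$. Then every function in $\mathsf{NC}^1$ can be computed in depth $O((\log T)^{1-\gamma}\,d(T))$.*

Thus any asymptotic improvement of (a), for a single value of $\gamma$, would improve the general bound for all DFAs and all tree automata.

**Corollary 1.** *Unless all of $\mathsf{NC}^1$ has depth $o(\log T/\log\log T)$, no $\mathcal A_\gamma$ can be simulated in depth $o((\log T)^\gamma/\log\log T)$. Unless all of $\mathsf{NC}^1$ has depth $O(\sqrt{\log T})$, the language of $\mathcal A_{1/2}$ is neither in $\mathsf{TC}^0$ nor $\mathsf{NC}^1$-hard under $\mathsf{TC}^0$ reductions.*

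The automaton $\mathcal A_\gamma$ evaluates terms whose leaves are elements of $G$. Erasing these elements gives the *shape* of the term. When the shape is fixed, the exponent $\gamma$ can be established outright.

**Corollary 2.** *For each shape of length at most $T$, the states of $\mathcal A_\gamma$ can be computed from the leaves by polynomial-size AND/OR/NOT circuits of unbounded fan-in and depth $O((\log T)^\gamma/\log\log T)$. For some shapes, such circuits need depth $\Omega((\log T)^\gamma/\log\log T)$.*

The proofs are in Appendix B. The idea is easiest to see for $\gamma=1/2$. A node holds a word over $G$, and its value is the product of that word. Each letter must be accompanied by a *witness*, which is a pair of subterms whose values multiply to the same product.

If the word has at most $W$ letters, we multiply them. Otherwise some witness occupies at most a $1/W$ fraction of the subtree, and we evaluate its two subterms instead. The value is then a product of at most $W\cdot2^{\log T/\log W}$ letters, which is $2^{2\sqrt{\log T}}$ for the best $W$.

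Conversely, we can write a valid term for $x_1\cdots x_n$ without knowing the product. At each letter we place copies of the terms for the two halves of the word. This has length $2^{O(\log^2n)}$, which matches the upper bound.

The full construction adds two ingredients. Every intermediate state needs witnesses of its own, because simulation must also detect invalid terms. In addition, the word and the pair can be replaced by automata that we have already built. Exponents $a$ and $b$ then combine into $a/(1+a-b)$, and this operation reaches every rational.

## 4 DECIDING WHETHER A CONSTANT-DEPTH SHORTCUT EXISTS

### 4.1 Problem Definition

The *shortcut problem* asks, given the tables of a tree automaton, whether it has a constant-depth shortcut.

An instance of *Post's correspondence problem* (PCP) is a pair of morphisms $g,h:\Gamma^*\to\{1,2\}^*$. A solution is a nonempty word $w$ with $g(w)=h(w)$. The existence of a solution is undecidable (Post, 1946).

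### 4.2 Results

**Theorem 2.** *There is an algorithm that turns a PCP instance $P$ into a tree automaton $\mathcal A_P$ with the following properties.*

*(a) If $P$ has no solution, then $\mathcal A_P$ has a constant-depth shortcut.*

*(b) If $P$ has a solution, then the language of $\mathcal A_P$ is $\mathsf{NC}^1$-complete. The reductions produce trees of logarithmic height, and each output symbol depends on a bounded number of input bits.*

**Corollary 3.** *The shortcut problem is decidable if and only if $\mathsf{TC}^0=\mathsf{NC}^1$. The same holds for deciding whether a given regular tree language or visibly pushdown language is in $\mathsf{TC}^0$.*

The proof, in Appendix C, hides a weighted automaton on sequences inside a finite automaton on trees. The tree automaton adds small integers and multiplies bits. Each product $b$ must come with a certificate, which names a word $w$ and enforces a linear equation. The coefficient of $b$ in this equation is the output $f(w)$ of the weighted automaton.

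If $f$ never vanishes, we can solve each equation for $b$. Every multiplication then disappears, and the term becomes a linear form. If $f(w)=0$ for some $w$, we show that certificates can be supplied cheaply enough to evaluate arbitrary formulas.

## 5 RELATED WORKS

**Transformers and automata.** Our starting points are Liu et al. (2023) and Rizvi et al. (2024). The constructions of the latter have width independent of $T$, which we do not claim for ours. Merrill and Sabharwal (2023) place constant-depth log-precision transformers in $\mathsf{TC}^0$. Jerad et al. (2026) show that padded transformers of logarithmic depth recognize all context-free languages.

**Circuits and tree languages.** The dichotomy for words goes back to Barrington (1989) and Barrington and Thérien (1988). Boolean formula evaluation is an $\mathsf{NC}^1$-complete tree problem (Buss, 1987), and Berman et al. (1997) study expressions over nonassociative operations. Krebs et al. (2015) and Hahn et al. (2015) obtain characterizations and decidability results for visibly counter languages. Göller and Grosshans (2024) classify visibly pushdown languages with respect to $\mathsf{AC}^0$, up to a family that they call intermediate. That family lies inside $\mathsf{TC}^0$, whereas ours concerns the range between $\mathsf{TC}^0$ and $\mathsf{NC}^1$. The closest published undecidability results that we know concern the separation of two languages (Kopczyński, 2016; Bojańczyk, 2017).

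**Techniques.** The amplification in Theorem 1(b) is the self-reduction used by Allender and Koucký (2010). After a change of variable, our enumeration of the rationals is that of Calkin and Wilf (2000). Encoding PCP in $3\times3$ matrices is classical (Paterson, 1970). Following a bounded tuple of values down a circuit, as in Appendix C, is in the spirit of the multiparty games of Kozachinskiy and Podolskii (2020).

## 6 CONCLUSION

Barring collapses of circuit classes, the optimal depths of tree automata have exponents that fill the rationals between $0$ and $1$, and no algorithm distinguishes the two extremes. The classification of DFAs by solvability therefore has no counterpart on trees.

We do not know whether irrational exponents occur, or whether the bounds of Theorem 1(a) can be approached with width independent of $T$. Our results concern expressivity only. The automata $\mathcal A_\gamma$ could be used to test whether training exploits redundant information to save layers.

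# Supplementary Material

## A Background

### A.1 Transformers and Threshold Circuits

**Lemma 1.** *Let $1\le d(T)\le T$. A family of maps from strings to sequences of bit vectors is computed by transformers of depth $O(d(T))$ if and only if it is computed by threshold circuits of depth $O(d(T))$.*

*Proof.* A layer of polynomial width and logarithmic precision is computed by a threshold circuit of constant depth and polynomial size (Merrill and Sabharwal, 2023; Liu et al., 2023). This gives one direction.

For the converse, embed the symbol $\sigma$ at position $i$ by the one-hot vectors of $(i,\sigma)$ and of $i$. One head with uniform attention, rescaled by the padded length, copies the entire input to every position. Set all later value matrices to zero. For integers $z$ and $k$,

$$\mathbf 1[z\ge k]=\mathrm{ReLU}(z-k+1)-\mathrm{ReLU}(z-k).$$

Hence each feedforward block can write one layer of gates into fresh coordinates. A last block uses the one-hot vector of $i$ to select the output for position $i$. ∎

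### A.2 Evaluation Under a Promise

By counting brackets, a $\mathsf{TC}^0$ circuit can compute the child and ancestor relations of a tree and the sizes of its subtrees. It can also test a condition on all nodes of a path, and extract the subsequence of symbols that satisfy a condition. We use these operations freely, in parallel over all nodes.

**Lemma 2.** *Fix a finite partial algebra. Suppose that a circuit returns the value of every valid term of length at most $T$, of any sort, and behaves arbitrarily on other inputs. Then the automaton of the algebra is simulated at length $T$ by at most $T$ parallel copies of this circuit, preceded and followed by $\mathsf{TC}^0$ circuits.*

*Proof.* Being a well-sorted term is a conjunction of local conditions, so we can find the subtrees that are terms. Run the circuit on each of them, and call the result its *guess*. Call a node *consistent* if its operation is defined on the guesses of its children and returns its own guess.

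In a valid term all guesses are correct, so all nodes are consistent. Conversely, if all nodes of a term are consistent, induction from the leaves shows that the term is valid and its guess is correct. So we output the guess when all nodes of the term are consistent, and $\bot$ otherwise. The state of an incomplete application is determined by the states of its boundedly many arguments. All remaining subtrees have state $\bot$. ∎

## B Proof of Theorem 1

We must give an upper bound and a matching reduction for each rational exponent. We formulate one invariant for each, and show that a single operation on algebras transforms both in the same way.

### B.1 Schemes

A *scheme* is a finite partial algebra in which every carrier is a power of $G$. It has two distinct sorts $\mathsf{in}$ and $\mathsf{out}$, both with carrier $G$. Its only constants are the elements of $G$, which have sort $\mathsf{in}$. No other operation returns sort $\mathsf{in}$.

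**Definition B.1.** A scheme is *$\gamma$-short* if there are a constant $C>0$ and a $\mathsf{TC}^0$ *selection rule* as follows. The rule receives a shape of any sort, a coordinate of its root, and positive integer weights $s(i)$ on the leaves, written in unary, with sum $S$. It returns a set $I$ of leaves such that:

- **(S1)** in every valid term of this shape, the given coordinate is the left-to-right product of the leaves in $I$;
- **(S2)** $\displaystyle\sum_{i\in I}2^{-C\,h(i)^\gamma}\le1$, where $h(i)=\log(2S/s(i))\ge1$.

With $m$ leaves of weight one, (S2) says that

$$|I|\le2^{C(\log 2m)^\gamma}.\tag{2}$$

A *block* is an interval of the form $\{k2^j+1,\dots,(k+1)2^j\}$. Its *product* is the ordered product of the variables $x_i$ that it indexes.

**Definition B.2.** A *product term of order $\ell$* is a term of sort $\mathsf{out}$ whose leaves are labeled by variables among $x_1,\dots,x_{2^\ell}$, with repetition allowed, such that:

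- it is valid with value $x_1\cdots x_{2^\ell}$ under every assignment;
- each coordinate of each node is identically equal to the product of some block.

A scheme is *$\gamma$-long* if, for every $\ell\ge0$, it has a product term of order $\ell$ and height $O(1+\ell^{1/\gamma})$.

**Two basic schemes.** Both have only the sorts $\mathsf{in}$ and $\mathsf{out}$, and both contain the identity map $\mathsf{in}\to\mathsf{out}$.

The scheme $\mathcal W$ also has multiplication $\mathsf{out}^2\to\mathsf{out}$. Selecting all leaves shows that it is $1$-short with $C=1$. Complete binary trees show that it is $1$-long.

The scheme $\mathcal P$ instead has multiplication $\mathsf{in}^2\to\mathsf{out}$. Its terms have at most two leaves, so it is $0$-short with $C=1$. It has product terms of orders $0$ and $1$, both of height one.

### B.2 Composing Two Schemes

Given schemes $\mathcal S$ and $\mathcal R$, we define a scheme $\mathcal C=\mathcal S\ltimes\mathcal R$. We identify a sort with its carrier in the notation.

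**Sorts.** The sorts of $\mathcal C$ are the following.

- A new sort $\mathsf{in}$.
- A copy of each sort of $\mathcal R$. The copy of the *input* sort of $\mathcal R$ is the sort $\mathsf{out}$ of $\mathcal C$. The copy of the *output* sort of $\mathcal R$ is called $\mathsf{wit}$.
- A *tagged* sort $X\times Y$ for each pair $X,Y$ of sorts of $\mathcal S$. In a value $(x,y)$, we call $x$ the *content* and $y$ the *tag*.

**Operations.** Besides the constants, there are four kinds of operations.

1. Copies of the nonconstant operations of $\mathcal R$.
2. *Projections*, which return sort $\mathsf{out}$. They are the identity map from $\mathsf{in}$, and the maps that send a tagged value to one coordinate of its content.
3. *Anchors.* For each sort $Y=G^k$ of $\mathcal S$, the anchor $\mathsf{in}\times\mathsf{wit}^k\to\mathsf{in}_{\mathcal S}\times Y$ sends $(x,y_1,\dots,y_k)$ to $(x,(y_1,\dots,y_k))$. Its last $k$ children are its *witnesses*.
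4. *Doubled operations.* For each nonconstant operation $f:X_1\times\dots\times X_r\to X$ of $\mathcal S$ and each sort $Y$ of $\mathcal S$, there is an operation of arity $2r$ given by
$$\big((x_1,y),\dots,(x_r,y),\ (x_1,x),\dots,(x_r,x)\big)\longmapsto(x,y),\qquad x=f(x_1,\dots,x_r).$$
It is undefined on all tuples that are not of this form.

Thus the first half of the children of a doubled node inherit its tag. The second half are tagged with its content.

**Skeletons and top parts.** Let $p$ be a doubled node. Move from $p$ to the second half of its children. From there on, always move to the first half of the children, and stop at anchors. Read each doubled node encountered as the corresponding $f$, and each anchor as its input leaf. The result is a term of $\mathcal S$, which we call the *skeleton* of $p$. The definition of the doubled operations gives the following property.

> (★) If $p$ is valid with content $x$, then its skeleton is valid with value $x$, and every anchor of its skeleton has tag $x$.

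Now let $w$ be a node whose sort is copied from $\mathcal R$. Cut its subterm at the first node of sort $\mathsf{out}$ on each branch. This gives a term of $\mathcal R$, the *top part* of $w$, whose leaves are $\mathsf{out}$-nodes.

**Parameters.** For $0\le b<a\le1$, put

$$\theta=\frac1{1+a-b},\qquad\gamma=a\theta.$$

Then $0<\theta<1$ and $1-\gamma=(1-b)\theta$. In particular, $b\le\gamma<1$.

### B.3 The Upper Bound

**Lemma 3.** *If $\mathcal S$ is $a$-short and $\mathcal R$ is $b$-short, then $\mathcal S\ltimes\mathcal R$ is $\gamma$-short.*

*Proof.* Let $C_{\mathcal S}$ and $C_{\mathcal R}$ be the two constants. Fix a weighted shape of total weight $S$. For a node $u$, let $s(u)$ be the total weight of its leaves, and let $h(u)=\log(2S/s(u))$.

**Visiting a node.** We define what it means to *visit* an $\mathsf{out}$-node $u$. If its child is an input leaf, select that leaf. If its child is an anchor, select the input leaf of the anchor. Otherwise $u$ projects onto some coordinate $j$ of the content of a doubled node. Let $m$ be the number of anchors in the skeleton of that node.

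- If $\log m\le h(u)^\theta$, apply the rule of $\mathcal S$ to coordinate $j$ of the skeleton, with unit weights. Select the input leaves that it returns.
- If $\log m>h(u)^\theta$, consider the $j$-th witnesses of the $m$ anchors. Let $w$ be the leftmost one of least weight. Apply the rule of $\mathcal R$ to the top part of $w$, with weights $s(\cdot)$, and visit the nodes that it returns.

In the last case we say that $u$ *calls* these nodes. In all other cases $u$ is *terminal*.

**Starting nodes.** If the root has sort $\mathsf{out}$, visit it. If the root is an input leaf, or if a content coordinate is requested, put the corresponding projection above the root and visit that projection. If the root has any other copied sort, apply the rule of $\mathcal R$ to its top part, with weights $s(\cdot)$, and visit the nodes returned.

Finally, if a tag coordinate is requested, follow first children down to an anchor. In a valid term this anchor has the same tag as the root. Take its witness for the requested coordinate, and proceed as in the preceding case.

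Property (S1) now follows by induction, from (★) and from (S1) for $\mathcal S$ and $\mathcal R$.

**Computing the rule.** The action at an $\mathsf{out}$-node depends only on the shape and the weights. We can therefore compute it at all such nodes in parallel, whether or not they are visited. The comparison of $\log m$ with $h(u)^\theta$ is a table lookup on the three integers $m$, $s(u)$ and $S$.

A node $v$ is visited exactly when the first $\mathsf{out}$-node on the path from the root to $v$ is a starting node, and each later $\mathsf{out}$-node on this path is called by the preceding one. This is a conjunction along a path, so the rule is in $\mathsf{TC}^0$.

**One call.** For a node $v$ below a node $w$, write $h_w(v)=\log(2s(w)/s(v))\ge1$. Suppose that $u$ calls $v$ through the witness $w$. Put $h=h(u)$ and $\Delta=h(v)-h(u)$. The $m$ witnesses are disjoint, so $s(w)\le s(u)/m$. Hence

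$$\Delta\ \ge\ \log m+h_w(v)-1\ \ge\ h^\theta+h_w(v)-1.$$

It follows that $\Delta\ge h_w(v)$ and $\Delta\ge h^\theta\ge1$. The second inequality gives $h+\Delta\le2\Delta^{1/\theta}$. By concavity and the identity $1-\gamma=(1-b)\theta$,

$$h(v)^\gamma-h(u)^\gamma\ \ge\ \gamma\Delta(h+\Delta)^{\gamma-1}\ \ge\ \frac\gamma2\,\Delta^{1-(1-\gamma)/\theta}\ =\ \frac\gamma2\,\Delta^b\ \ge\ \frac\gamma2\,h_w(v)^b.$$

Let $D=2C_{\mathcal R}/\gamma$. Summing over the nodes called by $u$, and using (S2) for $\mathcal R$, we obtain

$$\sum_v2^{-Dh(v)^\gamma}\ \le\ 2^{-Dh(u)^\gamma}\sum_v2^{-C_{\mathcal R}h_w(v)^b}\ \le\ 2^{-Dh(u)^\gamma}.\tag{3}$$

**Summing up.** The starting nodes satisfy $\sum_v2^{-Dh(v)^\gamma}\le1$. This is clear for a single starting node. If they come from the top part of a node $w$, it follows from (S2) for $\mathcal R$, because $h(v)\ge h_w(v)\ge1$, $\gamma\ge b$ and $D\ge C_{\mathcal R}$. Repeated use of (3) then gives

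$$\sum_{u\text{ visited and terminal}}2^{-Dh(u)^\gamma}\le1.$$

By (2), a terminal node $u$ selects at most $2^{C_{\mathcal S}(1+h(u)^\theta)^a}\le2^{2C_{\mathcal S}h(u)^\gamma}$ leaves. Each such leaf $i$ has $h(i)\ge h(u)$. So (S2) holds with $C=D+2C_{\mathcal S}$. ∎

### B.4 The Hard Terms

**Lemma 4.** *Let $\mathcal S$ be $a$-long. Suppose either that $b>0$ and $\mathcal R$ is $b$-long, or that $b=0$ and $\mathcal R=\mathcal P$. Then $\mathcal S\ltimes\mathcal R$ is $\gamma$-long.*

*Proof.* The case $\ell=0$ is a projection of a variable. Fix $\ell\ge1$ and put $\rho=\lceil\ell^{b/a}\rceil$. In both cases of the lemma, $\mathcal R$ has product terms of all orders up to $\rho$, of height $O(\ell^{1/a})$.

For each block $J$ of size $2^j\le2^\ell$, we construct a term $t_J$ of sort $\mathsf{out}$ and a term $w_J$ of sort $\mathsf{wit}$. Both will always be valid and will compute the product of $J$. For $j=0$, the term $t_J$ is the projection of the variable.

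**The witness $w_J$.** Put $\nu=\min(\rho,j)$, and split $J$ into $2^\nu$ equal blocks $J'$. Substitute the terms $t_{J'}$ for the variables in the product term of order $\nu$ of $\mathcal R$. When $j\ge1$, this uses only smaller blocks.

**The term $t_J$ for $j\ge1$.** Take the product term of order $j$ of $\mathcal S$, on the variables of $J$. For any two of its nodes $p$ and $q$, we define a tagged term $\langle p\mid q\rangle$. Its content is the value of $p$, and its tag is the value of $q$.

If $p$ is a leaf, then $\langle p\mid q\rangle$ is an anchor on the variable of $p$. Each coordinate of $q$ is the product of a block $J'\subseteq J$, and we use $w_{J'}$ as the witness for that coordinate.

If $p=f(p_1,\dots,p_r)$, then $\langle p\mid q\rangle$ is the doubled operation applied to

$$\langle p_1\mid q\rangle,\dots,\langle p_r\mid q\rangle,\ \langle p_1\mid p\rangle,\dots,\langle p_r\mid p\rangle.$$

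These arguments have the required form. Let $t_J$ be the projection of $\langle p\mid p\rangle$, where $p$ is the root. By induction, all the terms are always valid, and every coordinate of every node is the product of a block.

**Height.** The doubling increases the size but not the height. Let $H(j)$ be the largest height of $t_J$ over blocks of size at most $2^j$. Then $H(0)=1$ and

$$H(j)\le O(\ell^{1/a})+H(\max(j-\rho,0))\qquad(1\le j\le\ell).$$

Therefore $H(\ell)=O(\lceil\ell/\rho\rceil\,\ell^{1/a})=O(\ell^{(1+a-b)/a})=O(\ell^{1/\gamma})$. ∎

### B.5 Completing the Proof

**Every rational occurs.** We claim that for each rational $p/q\in(0,1]$, some scheme is both $p/q$-short and $p/q$-long. We use induction on the reduced denominator. For $q=1$, take $\mathcal W$. For $q>1$, apply Lemmas 3 and 4 in one of two ways.

- If $p/q\le1/2$, take $\mathcal S\ltimes\mathcal P$, where $\mathcal S$ has exponent $a=p/(q-p)$. The new exponent is $a/(1+a)=p/q$.
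- If $1/2<p/q<1$, take $\mathcal W\ltimes\mathcal R$, where $\mathcal R$ has exponent $b=(2p-q)/p$. The new exponent is $1/(2-b)=p/q$.

In both cases the scheme used has an exponent with a smaller denominator.

Let $\mathcal A_\gamma$ be the automaton of the scheme with exponent $\gamma$. Its only accepting state is the identity of sort $\mathsf{out}$.

**Proof of (a).** Apply the selection rule with unit weights. By (2), each coordinate of a valid term is a product of at most $2^{C(\log2T)^\gamma}$ leaves, which a $\mathsf{TC}^0$ circuit can list in order. By (1), the product takes depth $O((\log T)^\gamma/\log\log T)$. Lemma 2 completes the simulation.

**Proof of (b).** Let $\ell=\lfloor\kappa(\log T)^\gamma\rfloor$, where $\kappa>0$ is a small constant and $T$ is large. The binary encoding of the product term of order $\ell$ has height at most $\log T-2$. Its length is therefore at most $T$.

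Put $N=2^\ell-1$. To multiply $N$ elements of $G$, substitute them for the first $N$ variables. For each $g\in G$ in parallel, substitute $g^{-1}$ for the last variable and run the recognizer. It accepts exactly when $g$ is the product. This takes depth $O(d(T))$.

An $N$-ary tree of these circuits multiplies $\mathrm{poly}(T)$ elements in $O(\log T/\log N)=O((\log T)^{1-\gamma})$ levels, and has polynomial size. Now apply (F1). ∎

**Proof of Corollary 1.** The first statement follows from (b). If the language of $\mathcal A_{1/2}$ is in $\mathsf{TC}^0$, then (b) gives depth $O(\sqrt{\log T})$ for $\mathsf{NC}^1$. If it is $\mathsf{NC}^1$-hard, then (a) gives the same conclusion. ∎

**Proof of Corollary 2.** For a fixed shape, all selected sets can be wired in. What remains are the products in (1) and the local checks of Lemma 2, and these need no threshold gates.

For the lower bound, take the product term from the proof of (b). Restrict each variable to be the identity or a fixed transposition. The root then computes the parity of $2^{\Omega((\log T)^\gamma)}$ bits, and (F4) applies with $s=\mathrm{poly}(T)$. ∎

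## C Proof of Theorem 2

We first construct $\mathcal A_P$ from the instance $P=(g,h)$, and then treat the two cases of the theorem.

### C.1 The Automaton

**A weighted automaton.** Let $[x]$ be the value of $x\in\{1,2\}^*$ in base $3$. This map is injective. For $w\in\Gamma^*$, put

$$\mathbf A^w=\begin{pmatrix}1&[g(w)]&[h(w)]\\0&3^{|g(w)|}&0\\0&0&3^{|h(w)|}\end{pmatrix},\qquad\boldsymbol\alpha=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad\boldsymbol\beta=\begin{pmatrix}0\\1\\-1\end{pmatrix}.$$

Then $\mathbf A^{ww'}=\mathbf A^w\mathbf A^{w'}$, and

$$f(w):=\boldsymbol\alpha^\top\mathbf A^w\boldsymbol\beta=[g(w)]-[h(w)].$$

So the solutions of $P$ are the nonempty words with $f(w)=0$. By (F3), the matrix $\mathbf A^w$ can be computed from $w$ in $\mathsf{TC}^0$. Let $M\ge1$ be the largest column sum of the matrices $\mathbf A^\sigma$, $\sigma\in\Gamma$.

**A finite partial algebra.** The sort of *scalars* has carrier $\{-M,\dots,M\}$. There are two sorts of *chains*, called *fresh* and *used*. A chain value is a pair $(b,\mathbf v)$, where $b\in\{0,1\}$ and $\mathbf v\in\{0,1\}^3$ is a row vector. The operations are listed below. Each is undefined when its result lies outside the carrier.

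1. The scalar constants $0$ and $1$, and scalar addition and subtraction.
2. $\mathrm{start}(x,y)=(xy,\ xy\,\boldsymbol\alpha^\top)$, defined for scalars $x,y\in\{0,1\}$. The result is fresh.
3. $\mathrm{step}_\sigma((b,\mathbf v),z_1,z_2,z_3)=(b,\ \mathbf v\mathbf A^\sigma+\mathbf z)$, where $\mathbf z=(z_1,z_2,z_3)$ consists of scalars. There is one version for each chain sort, and the result is used.
4. $\mathrm{end}((b,\mathbf v),z)=b$, defined for a used chain and a scalar $z$ with $\mathbf v\boldsymbol\beta=z$. The result is a scalar.

Let $\mathcal A_P$ be the automaton of this algebra, with the scalar $1$ as its accepting state. It is computable from $P$.

### C.2 When There Is No Solution

By Lemma 2, it suffices to evaluate valid terms in $\mathsf{TC}^0$.

**Removing the products.** Consider an $\mathrm{end}$ node with value $b$ and last argument $z$. Its chain consists of a $\mathrm{start}$ node followed by $m\ge1$ steps. Let their letters form the word $w=\sigma_1\cdots\sigma_m$, and let their scalar arguments be $\mathbf z_1,\dots,\mathbf z_m$. The last vector of the chain is

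$$\mathbf v_m=b\,\boldsymbol\alpha^\top\mathbf A^w+\sum_{i=1}^m\mathbf z_i\mathbf A^{\sigma_{i+1}\cdots\sigma_m}.\tag{4}$$

Validity gives $\mathbf v_m\boldsymbol\beta=z$. Since $f(w)\ne0$,

$$b=\frac1{f(w)}\Big(z-\sum_{i=1}^m\mathbf z_i\mathbf A^{\sigma_{i+1}\cdots\sigma_m}\boldsymbol\beta\Big).\tag{5}$$

Call the $3m+1$ scalar nodes on the right of (5) the *linear children* of the $\mathrm{end}$ node. The linear children of a sum or a difference are its two arguments. Each nonconstant scalar node is now a rational linear combination of its linear children. The coefficients have $O(T)$ bits, depend only on operation symbols, and can all be computed in $\mathsf{TC}^0$.

**Evaluating the linear form.** Expand these combinations down to the leaves. The value of a scalar node $u$ becomes a sum over the leaves labeled $1$ whose path from $u$ contains no $\mathrm{start}$ node. Each leaf contributes the product of the coefficients along its path.

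By (F3), we can compute this sum over a common denominator in $\mathsf{TC}^0$, and compare it with the $2M+1$ possible values. We do so for all scalar nodes at once. The value of a chain node then follows from the two arguments of its $\mathrm{start}$ node and from (4). This proves (a).

### C.3 When There Is a Solution

Fix a solution $w=\sigma_1\cdots\sigma_m$, and put $\mathbf k_i=\boldsymbol\alpha^\top\mathbf A^{\sigma_1\cdots\sigma_i}$ for $0\le i\le m$. These vectors have nonnegative integer entries. Choose $K\ge2$ so that all the entries are at most $2^{K-1}$. The automaton does not depend on $K$; only the reduction does.

A *template* is a scalar term whose leaves are labeled by Boolean functions of some variables. It *computes* $F$ if, under every assignment $x$, it is valid with value $F(x)$. A leaf can be replaced by a template that computes its label.

For $x\in\{0,1\}^K$ with $|x|$ ones, let $\varepsilon(x)=(-1)^{K-|x|}$. The *charge* of a function $F$ on this cube is

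$$\chi(F)=\sum_x\varepsilon(x)F(x).$$

An *edge* is the indicator function of two adjacent points. Equivalently, it is a conjunction of literals on $K-1$ distinct variables. Edges have charge zero.

**Lemma 5.** *Every $F:\{0,1\}^K\to\{-M,\dots,M\}$ of charge zero is computed by a template whose leaves are edges or $0$.*

*Proof.* We use induction on $\sum_x|F(x)|$. The case $F=0$ is clear. Otherwise there are points $p$ and $q$ with $\varepsilon(p)F(p)>0>\varepsilon(q)F(q)$. Take a simple path $p=p_0,\dots,p_r=q$ in the cube, and let $E_j$ be the edge $\{p_{j-1},p_j\}$. For $1\le j\le r$,

$$\sum_{i=1}^j\varepsilon(p_{i-1})E_i=\varepsilon(p)\mathbf 1_{p}-\varepsilon(p_j)\mathbf 1_{p_j}.$$

These partial sums take values in $\{-1,0,1\}$. Hence additions and subtractions give a template for $U=\varepsilon(p)\mathbf 1_p-\varepsilon(q)\mathbf 1_q$.

The function $U$ has charge zero, and it has the same sign as $F$ at $p$ and at $q$. So $F-U$ has charge zero, stays in range, and has a smaller sum of absolute values. Add the templates for $F-U$ and $U$. ∎

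**Lemma 6.** *The conjunction $x_1\cdots x_K$ is computed by a template whose leaves are edges or $0$.*

*Proof.* Apply $\mathrm{start}$ to the edges $x_1\cdots x_{K-1}$ and $x_2\cdots x_K$. This gives $b=x_1\cdots x_K$ and $\mathbf v_0=b\,\boldsymbol\alpha^\top$, whose coordinatewise charge is $\mathbf k_0$.

For $1\le i\le m$, choose $\mathbf v_i:\{0,1\}^K\to\{0,1\}^3$ with charge $\mathbf k_i$. This is possible because there are $2^{K-1}$ points with $\varepsilon(x)=1$, and each coordinate can be the indicator of the required number of them. Define

$$\mathbf z_i=\mathbf v_i-\mathbf v_{i-1}\mathbf A^{\sigma_i},\qquad z=\mathbf v_m\boldsymbol\beta.$$

All their values lie in $\{-M,\dots,M\}$. Their charges are

$$\chi(\mathbf z_i)=\mathbf k_i-\mathbf k_{i-1}\mathbf A^{\sigma_i}=\mathbf 0,\qquad\chi(z)=\mathbf k_m\boldsymbol\beta=f(w)=0.$$

Lemma 5 supplies templates for them. Use these as the scalar arguments of $\mathrm{step}_{\sigma_1},\dots,\mathrm{step}_{\sigma_m}$ and of $\mathrm{end}$. At every point $x$, the chain passes through $\mathbf v_1(x),\dots,\mathbf v_m(x)$ and satisfies the final test. Its output is $b$. ∎

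**Lemma 7.** *There is a constant $c$ such that every Boolean function of at most $2K$ variables is computed by a template of height at most $c$, each leaf of which depends on at most $K$ variables.*

*Proof.* Consider a conjunction of $N\ge K$ literals. Substitute its first $K$ literals into the template of Lemma 6, and multiply each leaf by the conjunction $y$ of the other $N-K$ literals.

If $y=1$, the template is valid and correct by Lemma 6. If $y=0$, all leaves are zero. Every operation is defined on zero arguments and returns zero, so the template is again valid and correct. Its nonzero leaves are conjunctions of $N-1$ literals. By repeating this step, we reduce any conjunction of at most $2K$ literals to conjunctions of at most $K$ literals.

A Boolean function is the sum of the conjunctions that describe its satisfying assignments, and all partial sums lie in $\{0,1\}$. There are finitely many functions to consider, so the heights are bounded. ∎

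**The reduction.** Take a layered circuit of fan-in two and depth $d=O(\log n)$ on $n$ input bits. A Boolean function of at most $K$ gates in one layer is a function of at most $2K$ gates in the layer below. By Lemma 7, it is computed by a template whose leaves are functions of at most $K$ gates in that lower layer.

Start from the output gate and substitute $d$ times. The result is a template of height at most $cd$ that computes the output of the circuit. Each leaf depends on at most $K$ input bits. All arities are at most four, so the length is polynomial in $n$.

Evaluating the leaves gives the required reduction. With (F2), this proves (b). ∎

**Proof of Corollary 3.** Suppose that $\mathsf{TC}^0=\mathsf{NC}^1$. Applying (F2) to each subtree and each state shows that every tree automaton has a constant-depth shortcut. Dymond's theorem also covers all visibly pushdown languages. So the answer to each of the problems is always yes.

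Suppose that $\mathsf{TC}^0\ne\mathsf{NC}^1$. By Theorem 2, the following are equivalent: $P$ has no solution; $\mathcal A_P$ has a constant-depth shortcut; the language of $\mathcal A_P$ is in $\mathsf{TC}^0$. A visibly pushdown automaton for this language can be computed from $\mathcal A_P$. Hence all the problems are undecidable. ∎
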